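# Overfitting of Noisy SGD under Gaussian Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-independent generalization bounds for Stochastic Gradient Langevin Dynamics (SGLD) are known under dissipativity or a log-Sobolev inequality, and these assumptions are often read as conditions on the tails of the loss. We show that tails alone are not enough. We construct one smooth loss on $\mathbb R^3$ that lies between two quadratics and depends on the sample through a bounded term with bounded gradient. Let each sample be a sequence of fair bits. For every step size $\eta\le1$, every temperature and every batch size, SGLD then escapes to infinity almost surely. For every sample size $n$, its generalization gap, averaged over iterations, is asymptotically at least $1/2$, while the Gibbs distribution has gap $O(1/n)$.

We also determine the rate. For $\eta\le1/4$ and $K$ beyond a fixed polynomial in $n$, the gap averaged over $K$ iterations has order $\min\{1,\sqrt{\log K/n}\}$ in the worst case over data distributions. Constants depend on the step size, the temperature and the second moment of the initialization.

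## 1. Introduction

Injected noise limits what an iterative algorithm can record about its data, provided the iterates remain confined. Dadi & Cevher (2025) give bounds of this kind for SGLD on smooth non-convex losses. Their bounds have the form

$$\sup_{k}\ |\text{generalization gap after }k\text{ steps}|=O(n^{-1/2}).$$

They first assume dissipativity, and then only a log-Sobolev inequality (LSI) for the Gibbs distribution. They present the latter as no more than a condition on the tails of the loss. This suggests a further relaxation.

*Does SGLD generalize at all times whenever the loss is smooth and grows fast enough?*

A smooth loss grows at most quadratically, so the strongest growth rate one can assume is $f(x,z)\ge\frac m2\|x\|^2$. This describes a non-negative smooth loss with weight decay. It gives the Gibbs distribution Gaussian tails, and it keeps gradient descent with a small step bounded. We show that the answer is nevertheless negative from dimension three onward.

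**Contributions.** All the lower bounds concern one fixed loss on $\mathbb R^3$, with a small absolute constant $m$. They hold for all step sizes $\eta\le1$, all temperatures and all batch sizes.

- **Divergence.** On every dataset with non-negative entries, $\|X_k\|\ge k^{2/5}$ for all large $k$, almost surely (Theorem 5.1). In particular, there is a smooth potential with Gaussian tails for which the unadjusted Langevin algorithm is transient, however small the step.
- **Overfitting.** For one fixed data distribution and every $n$, the averaged gap is asymptotically at least $1/2$. KL stability and differential privacy fail as well (Corollary 5.3).
- **The exact rate.** For $K$ beyond a polynomial in $n$, some data distribution forces an averaged gap of order $\min\{1,\sqrt{\log K/n}\}$ (Corollary 5.4). A standard entropy argument matches this for $\eta\le1/4$ (Proposition 6.1).

## 2. Setup

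### 2.1. Notation

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ and $O(\cdot)$ refer to such constants. In the construction of the loss they are absolute. In statements about the dynamics they may depend on $\eta$, $\beta$ and $\mathbb E\|X_0\|^2$. They never depend on $n$, the data, the batch size or the number of iterations.

### 2.2. SGLD and its generalization gap

Let $\mathcal D=(Z_1,\dots,Z_n)\sim\nu^{\otimes n}$, $F(x)=\mathbb E_\nu f(x,Z)$ and $F_n(x)=\frac1n\sum_if(x,Z_i)$. We study

$$X_{k+1}=X_k-\frac{\eta}{|B_k|}\sum_{i\in B_k}\nabla f(X_k,Z_i)+\sigma N_{k+1},\qquad\sigma^2=\frac{2\eta}{\beta}.$$

The $N_k$ are independent standard Gaussians. The batches are independent and uniform of any fixed size, drawn with or without replacement, so full gradients are included. The initial point is independent of the data, batches and noise, and has a finite second moment. Set

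$$\mathrm{gen}_k=\big|\mathbb E[F(X_k)-F_n(X_k)]\big|,\qquad\overline{\mathrm{gen}}_K=\frac1K\sum_{k<K}\mathrm{gen}_k.$$

A time-independent bound on $\mathrm{gen}_k$ also bounds $\overline{\mathrm{gen}}_K$.

### 2.3. Growth and isoperimetry

Consider the Polyak–Łojasiewicz inequality with an additive defect,

$$\|\nabla F_n(x)\|^2\ge\alpha F_n(x)-b,\qquad\alpha>0.\tag{PL}$$

For a smooth $F_n$, each assumption of Dadi & Cevher implies (PL) with some constants. Under dissipativity, the gradient grows linearly and $F_n$ grows at most quadratically. Under the LSI, it suffices to test the inequality on $\mathcal N(x,I)$. Quadratic growth is the next weaker condition in the hierarchy of Karimi et al. (2016). We show that time-independent generalization stops between these two conditions.

## 3. Related Work

Farghly & Rebeschini (2021), Futami & Fujisawa (2024) and Zhu et al. (2024) obtain time-independent bounds under dissipativity. Harel et al. (2025) need no isoperimetry. Their argument uses a stationary law of Gibbs form, and they apply it to the continuous diffusion. It covers the diffusion on our loss from a Gaussian start, so the failure we exhibit is caused by discretization.

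Roberts & Tweedie (1996) show that the unadjusted Langevin algorithm can be transient when the potential grows faster than quadratically or the step is too large. In those examples the gradient step overshoots. Here it is stable.

Generalization lower bounds for noiseless gradient methods (Amir et al., 2021; Vansover-Hager et al., 2025) use a dimension that grows with $n$. Annamalai (2024) rules out hidden-state privacy amplification for unrestricted non-convex losses. We know of no earlier example of divergence or overfitting, at arbitrarily small steps, for a smooth loss of quadratic growth.

| | Process | Assumption | Gap |
|---|---|---|---|
| Dadi & Cevher (2025) | SGLD | dissipativity or LSI | $O(n^{-1/2})$ at all times |
| Harel et al. (2025) | diffusion | Gibbs stationary law | $\tilde O(n^{-1/2})$ at all times |
| This paper | SGLD | quadratic growth | $\Theta(\min\{1,\sqrt{\log K/n}\})$ |

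*Table 1. The last row is the worst-case averaged gap in dimension three, for $K\ge\mathrm{poly}(n)$.*

Several ideas are borrowed. Whitney (1935) found a function that is not constant on a connected set of critical points, and our valley is a large-scale analogue. It is built from a snowflake curve of Assouad (1983) and the regularization of Lasry & Lions (1986). Transport by an asymmetric periodic potential out of equilibrium is the ratchet effect (Reimann, 2002), which we analyze with a corrector as in periodic homogenization. Our upper bound uses the maximum-entropy estimate of Pensia et al. (2018).

## 4. Construction template

We build a valley whose floor has height of order $\|x\|^2$ but winds so much that its slope tends to zero. We then add small ripples to the floor. Discretization turns the ripples into an uphill drift that exceeds the slope, and the data control its speed. Two scales appear throughout:

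$$\rho(s)=s^{1/11},\qquad\delta(s)=s^{-1/220},\qquad\text{so that }\rho=\delta^{-20}.$$

No exponent has been optimized. The lemmas of this section are proved in Appendix A.

### 4.1. The valley

**Lemma 4.1 (Snowflake curve).** *There is a $C^\infty$ unit-speed curve $\gamma:[1,\infty)\to\mathbb R^3$ such that:*

*(a) $\|\gamma^{(r+1)}(s)\|\le C_r\rho(s)^{-r}$ for $r\ge1$, and $1+\|\gamma(s)\|^2\asymp s^{10/11}$;*

*(b) $\|\gamma(s)-\gamma(t)\|\ge c\min\{|s-t|,\rho(t)\}$;*

*(c) $|s^{10/11}-t^{10/11}|\le C\|\gamma(s)-\gamma(t)\|^2$ whenever $|s-t|\ge\rho(t)$.*

The floor at $\gamma(s)$ will have height of order $s^{10/11}$, and hence slope $O(1/\rho)$. Property (c) makes these heights compatible with a bounded Hessian. Write $\mathrm{dist}(x)$ for the distance from $x$ to the curve.

**Lemma 4.2 (Valley).** *There are $V\in C^\infty(\mathbb R^3)$ and constants $c_0,s_0$ with the following properties.*

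*(a) We have $c\|x\|^2\le V(x)\le\|x\|^2+C$ and $-3I\preceq\nabla^2V\preceq I$.*

*(b) The tube $\mathcal T=\bigcup_{s\ge s_0}B(\gamma(s),c_0\rho(s))$ carries a smooth coordinate $t=t(x)$. With $w=w(x)=x-\gamma(t)$ and $\rho=\rho(t)$,*

$$\nabla V=w+O(1/\rho),\qquad\langle w,\gamma'(t)\rangle=O(1/\rho),$$
$$\nabla t=\gamma'(t)+O\big((1+\|w\|)/\rho\big),\qquad\nabla^2t=O(1/\rho).$$

*In the ball around $\gamma(s)$, we have $|t-s|+\|w\|\le C(1+\|x-\gamma(s)\|)$.*

*(c) If $\mathrm{dist}(x)\ge2\|\nabla V(x)\|+16$, then $\Delta V\le-1$ on $B(x,\mathrm{dist}(x)/16)$.*

Property (c) prevents the iterates from being trapped away from the valley.

### 4.2. The ratchet

The Langevin diffusion in a periodic potential has no net velocity. Its discretization can have one.

**Lemma 4.3 (Ratchet velocity).** *Let $\theta\in[-2,2]$ be random, with first two moments $m_1,m_2$, and let $\xi\sim\mathcal N(0,1)$ be independent of it. For $\epsilon\in[0,1]$ put*

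$$s'=s-\epsilon(\cos s+\theta\cos2s)+\sigma\xi.$$

*There is a trigonometric polynomial $\omega$, whose coefficients are polynomials in $(\epsilon,m_1,m_2)$ determined by $\sigma$, such that uniformly in $s$,*

$$\mathbb E[s'+\omega(s')]-s-\omega(s)=\frac{m_1\epsilon^3}{8\cosh(\eta/\beta)}+O(\epsilon^4).$$

The leading coefficient has the same sign for all $\eta$ and $\beta$, and it does not involve $m_2$. This is why one loss serves all step sizes, temperatures and batch sizes.

### 4.3. Combining the pieces

A sample is a sequence $z=(z^1,z^2,\dots)\in[-1,1]^{\mathbb N}$. Fix a smooth $\varphi\ge0$ supported in $(-1,1)$, equal to $1$ on $[-\frac14,\frac14]$, with $\sum_{j\in\mathbb Z}\varphi(\cdot-j)=1$. Put

$$\ell(t,z)=\sum_{j\ge1}z^j\varphi(t^{10/11}-j),\qquad I_j=\{t:|t^{10/11}-j|\le\tfrac14\}.$$

On the *plateau* $I_j$ we have $\ell(t,z)=z^j$. Plateaus have length and spacing of order $\rho$, and the first two derivatives of $\ell$ are $O(1/\rho)$.

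For a large $s_1>s_0$, let $\chi:\mathbb R^3\to[0,1]$ be the product of smooth cutoffs in $\|w\|^2/\rho^2$ and in $t/s_1$. We take $\chi=1$ if $\|w\|\le c_0\rho/4$ and $t\ge2s_1$. We take $\chi=0$ if $\|w\|\ge c_0\rho/2$, if $t\le s_1$, or outside $\mathcal T$. The first two derivatives of $\chi$ are $O(1/\rho)$. Define

$$f(x,z)=V(x)+2+r(x,z),$$
$$r(x,z)=\chi(x)\Big[\ell(t,z)+\delta(t)^2\Big(\sin t+\frac{\ell(t,z)+\delta(t)}2\sin2t\Big)\Big],\qquad t=t(x).\tag{1}$$

The sample enters only through the *data term*

$$h(x,z)=f(x,z)-f(x,0)=\chi(x)\,\ell(t,z)\big(1+\tfrac12\delta(t)^2\sin2t\big).$$

The first two derivatives of $r$ are $O(\delta(t)^2)$. We fix $s_1$ so that they have norm at most $1$ and $|r|\le2$. Lemma 4.2(a) then gives the following.

**Proposition 4.4 (Regularity).** *The loss (1) is $C^\infty$ and $4$-smooth in $x$. For absolute constants $m,C>0$ and all $x,z,z'$,*

$$\tfrac m2\|x\|^2\le f(x,z)\le\|x\|^2+C,$$
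$$|f(x,z)-f(x,z')|\le3,\qquad\|\nabla f(x,z)-\nabla f(x,z')\|\le2.$$

The loss therefore satisfies the sub-Gaussianity, smoothness, bounded-sensitivity and bounded-variance assumptions of Dadi & Cevher (their Assumptions 2.1, 5.2, 5.10 and 6.5). Its Gibbs distribution has Gaussian tails, uniformly in the data. Replacing one sample changes $F_n$ by at most $3/n$. A Gibbs sample is thus $6\beta/n$-differentially private and has gap $O(1/n)$.

## 5. Lower bounds under quadratic growth

In this section the loss is (1), and $\eta\in(0,1]$, $\beta>0$, $n\ge1$ and the batch size are arbitrary. Adding a quadratic in further coordinates extends the results to every dimension $d\ge3$. The proofs are in Appendices B and C.

### 5.1. Divergence and overfitting

**Theorem 5.1 (Divergence).** *For every dataset of samples in $[0,1]^{\mathbb N}$, almost surely $\|X_k\|\ge k^{2/5}$ for all sufficiently large $k$.*

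Write $\bar Z^j=\frac1n\sum_iZ_i^j$ and $h_n=\frac1n\sum_ih(\cdot,Z_i)$. On the plateau $I_j$, the velocity is approximately proportional to $\bar Z^j+\delta$. The iterates therefore linger where the empirical mean is unusually small. Fix $\kappa=10^{-5}$.

**Theorem 5.2 (Overfitting).** *Let the coordinates of $Z\sim\nu$ be i.i.d. in $[-1,1]$ with mean $\mu$. Suppose that*

$$\mathbb P(\bar Z^1\le0)\ge K^{-1/1000},\qquad\mathbb P(\bar Z^1<0)\le K^{-2\kappa}.$$

*Then, with $C$ independent of $\nu$,*

$$\frac1K\sum_{k<K}\mathbb Eh_n(X_k)\le CK^{-\kappa},\qquad\frac1K\sum_{k<K}\mathbb E[F(X_k)-F_n(X_k)]\ge\mu-CK^{-\kappa}.$$

### 5.2. Corollaries under quadratic growth

**Corollary 5.3 (No time-independent bounds).** *Let $\nu$ be the law of independent fair bits in $\{0,1\}$. For all $K\ge2^{1000n}$,*

$$\overline{\mathrm{gen}}_K\ge\tfrac12-CK^{-\kappa},\qquad\frac1K\sum_{k<K}\mathbb E\,\mathrm D_{KL}\big(P_{X_k|\mathcal D'}\,\|\,P_{X_k|\mathcal D}\big)\ge c\log K-C,$$

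*where $\mathcal D'$ is an independent copy of $\mathcal D$. Moreover, there is no finite $\varepsilon$ such that every $X_k$ is $(\varepsilon,\frac14)$-differentially private.*

So the LSI in Corollary 6.6 of Dadi & Cevher cannot be replaced by Gaussian tails, however small the step size.

**Corollary 5.4 (Rate).** *For all $n$ and $K$ there is a data distribution for which*

$$\overline{\mathrm{gen}}_K\ge\frac1{135}\min\Big\{1,\sqrt{\frac{\log K}n}\Big\}-CK^{-\kappa}.$$

## 6. A matching upper bound

The next proposition shows that an unbounded training loss is necessary for this kind of overfitting. It also shows that the example overfits as fast as possible.

**Proposition 6.1 (Entropy bound).** *Let $f(\cdot,z)\ge\frac m2\|\cdot\|^2$ be $L$-smooth on $\mathbb R^d$, and let $f(x,Z)$ be sub-Gaussian with variance proxy $c_{sg}$ for every $x$. Suppose that batch gradients have variance at most $\varsigma^2$ and that $\eta\le1/L$. Put $E_k=\mathbb EF_n(X_k)$ and $A=Ld/\beta+\varsigma^2/2$. For $k\ge1$,*

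$$\mathrm{gen}_k\le\sqrt{\frac{c_{sg}d}n\log\frac{\beta E_k}{m\eta d}},\qquad E_k\le E_0+k\eta A.$$

*If (PL) holds for all datasets with the same $b$ and $\alpha\le L$, then $E_k\le\max\{E_0,(b+2A)/\alpha\}$.*

Combining this with Corollary 5.4, for the loss (1) with $\eta\le1/4$ and $K\ge Cn^{1/\kappa}$, we obtain

$$\sup_\nu\ \overline{\mathrm{gen}}_K\asymp\min\Big\{1,\sqrt{\frac{\log K}n}\Big\}.$$

## 7. Conclusion

Dissipativity and isoperimetry protect SGLD through the lower bound they impose on the gradient. Growth of the loss cannot take over this role, and under quadratic growth alone the worst case requires stopping after $e^{o(n)}$ iterations.

Our gap bounds concern averages over iterations, and their constants are very large. The construction needs a curve of large-scale dimension greater than two. We do not know whether quadratic growth suffices for small steps in dimensions one and two.

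## References

Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). arXiv:2102.01117, 2021.

Annamalai, M. S. M. S. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496, 2024.

Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

Dadi, L. and Cevher, V. Generalization of noisy SGD in unbounded non-convex settings. 2025.

Farghly, T. and Rebeschini, P. Time-independent generalization bounds for SGLD in non-convex settings. *NeurIPS* 34, 2021.

Futami, F. and Fujisawa, M. Time-independent information-theoretic generalization bounds for SGLD. *NeurIPS* 36, 2024.

Harel, I., Wolanowsky, Y., Vardi, G., Srebro, N., and Soudry, D. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. arXiv:2505.19087, 2025.

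Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

Klein, P. and Young, N. E. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 44, 2015.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

Pensia, A., Jog, V., and Loh, P.-L. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.

Reimann, P. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361, 2002.

Roberts, G. O. and Tweedie, R. L. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2, 1996.

Vansover-Hager, S., Koren, T., and Livni, R. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

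Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.*, 1, 1935.

Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS* 30, 2017.

Zhu, L., Gürbüzbalaban, M., Raj, A., and Şimşekli, U. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. *NeurIPS* 36, 2024.

## A. Construction template proofs

### A.1. Proof of Lemma 4.1

Assouad (1983, §4) proves that for every $a\in(\frac13,1)$ there is a map $\gamma_0:[0,1]\to\mathbb R^3$ with $\|\gamma_0(u)-\gamma_0(v)\|\asymp|u-v|^a$. Take $a=2/5$. By Arzelà–Ascoli, a subsequence of $R^{2/5}(\gamma_0(\cdot/R)-\gamma_0(0))$ converges as $R\to\infty$ to such a map on $[0,\infty)$, which we again call $\gamma_0$. The points $p_j=\gamma_0(j^{5/4})$ satisfy

$$\|p_j-p_i\|\asymp j^{1/10}(j-i)^{2/5}\qquad(1\le i<j).$$

We choose $q_j\in B(p_j,j^{1/10})$ so that their linear interpolation $q$ satisfies

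$$\|q(u)-q(v)\|\asymp u^{1/10}\min\{u-v,(u-v)^{2/5}\}\qquad(1\le v\le u).\tag{2}$$

The upper bound holds for every choice. So does the lower bound when $u-v\ge J$, for a large constant $J$, because $\|q(u)-p_{\lfloor u\rfloor}\|\le Cu^{1/10}$.

Choose $q_j$ inductively at distance at least $c_1j^{1/10}$ from the affine hull of any three or fewer of the preceding $J+3$ vertices. This excludes boundedly many slabs, so it is possible for small $c_1$. Any three of $J+4$ consecutive vertices then span an area at least $cj^{2/10}$, and any four span a volume at least $cj^{3/10}$.

Consequently, nearby non-adjacent edges are $cj^{1/10}$ apart. Also, every convex combination of two consecutive edge vectors has norm at least $cj^{1/10}$. This proves (2).

Let $\Gamma(u)=\int q(u+y)\psi(y)\,dy$, where $\psi$ is a smooth probability density supported in $[0,c_2]$ and $c_2<1/2$ is small. Then $\Gamma$ also satisfies (2):

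- If $u-v\le1/2$, its difference quotient is a convex combination of two consecutive edge vectors.
- If $u-v\ge1/2$, the perturbation $O(c_2u^{1/10})$ is negligible.

Moreover $\|\Gamma'(u)\|\asymp u^{1/10}$ and $\|\Gamma^{(r)}(u)\|\le C_ru^{1/10}$.

Let $\gamma$ be $\Gamma$ parametrized by $s=1+\int_1^u\|\Gamma'\|$. Then $s\asymp u^{11/10}$, $\rho(s)\asymp u^{1/10}$ and $d(s^{10/11})/du\asymp1$. The chain rule and (2) give (a) and (b). If $|s-t|\ge\rho(t)$, the corresponding parameters satisfy $|u-v|\ge c$. Hence

$$\|\gamma(s)-\gamma(t)\|^2\ge c\max(u,v)^{1/5}|u-v|^{4/5}\ge c|u-v|,$$

which gives (c). ∎

### A.2. Proof of Lemma 4.2

Let $H(s)=c_3s^{10/11}$, with $c_3\le1$ so small that Lemma 4.1(c) gives

$$|H(s)-H(t)|\le\tfrac18\|\gamma(s)-\gamma(t)\|^2\qquad\text{when }|s-t|\ge\rho(t).$$

Put $\Phi(p)=H(s)+\frac38\|p\|^2$ if $p=\gamma(s)$, and $\Phi=+\infty$ off the curve. Let $\bar\Phi$ be its closed convex envelope. Define

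$$V_0(x)=\min_p\Big\{\tfrac12\|x-p\|^2+\bar\Phi(p)-\tfrac38\|p\|^2\Big\}=\tfrac12\|x\|^2-\big(\bar\Phi+\tfrac18\|\cdot\|^2\big)^*(x).$$

Let $V$ be the convolution of $V_0$ with a smooth even probability density supported in the unit ball.

*Part (a).* The conjugate of a $\frac14$-strongly convex function is convex and $4$-smooth. Thus $\nabla V_0$ is Lipschitz and $-3I\preceq\nabla^2V_0\preceq I$ almost everywhere. The minimizer $p(x)$ satisfies

$$\nabla V_0(x)=x-p(x),\qquad p=p(x)\iff x-p/4\in\partial\bar\Phi(p).\tag{3}$$

Lemma 4.1(a) gives $\bar\Phi(p)\ge(\frac38+c)\|p\|^2$, so $V_0(x)\ge c\|x\|^2$. Taking $p=\gamma(1)$ gives the upper bound. These bounds pass to $V$.

*Part (b).* Let $\|x-\gamma(s)\|<2c_0\rho(s)$ with $s\ge s_0$, and put

$$\Lambda(t)=\langle x-\gamma(t),\gamma'(t)\rangle-H'(t).$$

For small $c_0$ and large $s_0$, we have $\Lambda'\in[-\frac32,-\frac12]$ on $|t-s|\le8c_0\rho(s)$. So $\Lambda$ has a root $t$ with $|t-s|\le2(1+\|x-\gamma(s)\|)$, and $w=x-\gamma(t)$ has norm at most $10c_0\rho(s)$.

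We claim that for every $t'\ge1$, with $y=\gamma(t')-\gamma(t)$,

$$H(t')-H(t)-\langle w,y\rangle\ge-\tfrac38\|y\|^2.\tag{4}$$

Suppose first that $|t'-t|\le\rho(t)$. The left side and its derivative in $t'$ vanish at $t'=t$, and its second derivative is $O(c_0+\rho^{-2})$. Since $\|y\|\ge c|t'-t|$, (4) holds for small $c_0$ and large $s_0$.

Otherwise $\|y\|\ge c\rho(t)$. Then $|\langle w,y\rangle|\le\frac18\|y\|^2$ for small $c_0$, and $|H(t')-H(t)|\le\frac18\|y\|^2$. This proves (4).

Inequality (4) says that $\Phi$ has an affine minorant of slope $x-\gamma(t)/4$ that touches it at $\gamma(t)$. By (3), $p(x)=\gamma(t)$. Since $\gamma$ is injective, $t$ depends only on $x$. We also get $\nabla V_0=w$ and $\langle w,\gamma'(t)\rangle=H'(t)=O(1/\rho)$. By the implicit function theorem, $t$ is smooth and

$$\nabla t=\frac{\gamma'(t)}{1-\langle w,\gamma''(t)\rangle+H''(t)}.$$

This gives the estimates on $\nabla t$ and $\nabla^2t$, and also $\nabla^2w=O(1/\rho)$. The mollifier is even, so $\nabla V=w+O(1/\rho)$ on $\mathcal T$.

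*Part (c).* Suppose that $\|\nabla V_0(x)\|<\mathrm{dist}(x)$. Then $p=p(x)$ is not on the curve. Put $\zeta=x-p/4$. By Danskin's theorem, the set

$$\{p':\zeta\in\partial\bar\Phi(p')\}=\partial\Phi^*(\zeta)$$

is the convex hull of the maximizers of $\langle\zeta,\cdot\rangle-\Phi$. These form a compact subset of the curve, so $p$ is not an extreme point of the set.

The set therefore contains $p+\lambda e$ for some unit vector $e$ and all small $|\lambda|$. By (3), $p(x+\lambda e/4)=p+\lambda e$. Thus $\partial_e^2V_0(x)=-3$, and $\Delta V_0(x)\le-3+1+1=-1$ if $\nabla V_0$ is differentiable at $x$.

Now let $R=\mathrm{dist}(x)\ge2\|\nabla V(x)\|+16$. If $\|x'-x\|\le R/8$, then

$$\|\nabla V_0(x')\|\le\|\nabla V(x)\|+3+\tfrac38R<\tfrac78R\le\mathrm{dist}(x').$$

Hence $\Delta V_0\le-1$ almost everywhere on $B(x,R/8)$. Mollifying gives (c). ∎

### A.3. Proof of Lemma 4.3

Let $G$ be convolution with $\mathcal N(0,\sigma^2)$, and let $\langle\cdot\rangle$ denote the mean over a period. On functions of mean zero, $Q=G(I-G)^{-1}$ is self-adjoint and commutes with differentiation. It multiplies frequency $j$ by

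$$Q_j=\frac1{y^{j^2}-1},\qquad y=e^{\eta/\beta}.$$

Put $S=\cos s+\theta\cos2s$, $\bar S=\mathbb ES$ and $a=-\epsilon$. We look for $\omega=a\omega_1+a^2\omega_2+a^3\omega_3$ and write $\phi_i=G\omega_i$. Since $\mathbb E\omega(s')=\mathbb E(G\omega)(s+aS)$, Taylor's formula expresses the drift as

$$a\big[\bar S-(I-G)\omega_1\big]+a^2\big[\bar S\phi_1'-(I-G)\omega_2\big]+a^3\big[\bar S\phi_2'+\tfrac12\mathbb E[S^2]\phi_1''-(I-G)\omega_3\big]+O(a^4).$$

Choose $\omega_1$ to cancel the first bracket. Then $\phi_1=Q\bar S=Q_1\cos s+m_1Q_2\cos2s$. The function $\bar S\phi_1'$ is odd, so we can cancel the second bracket, with $\phi_2=Q(\bar S\phi_1')$. Choose $\omega_3$ to reduce the third bracket to its mean. The two contributions to this mean are

$$\langle\bar S\phi_2'\rangle=\langle\phi_1(\bar S\phi_1')'\rangle=-\langle\bar S(\phi_1')^2\rangle=m_1\big(\tfrac14Q_1^2-Q_1Q_2\big),$$

$$\tfrac12\langle\mathbb E[S^2]\phi_1''\rangle=-m_1\big(\tfrac14Q_1+\tfrac12Q_2\big).$$

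Their sum is

$$\frac{m_1}{4(y-1)^2}\Big(2-y-\frac2{y^2+1}\Big)=-\frac{m_1y}{4(y^2+1)}=-\frac{m_1}{8\cosh(\eta/\beta)}.$$

Multiplying by $a^3=-\epsilon^3$ finishes the proof. ∎

## B. Motion along the valley

Fix any dataset. Write

$$\bar\ell(t)=\frac1n\sum_i\ell(t,Z_i),\qquad t_k=t(X_k),\qquad v=\frac{\eta^3}{8\cosh(\eta/\beta)}.$$

For a large constant $T_0=T_0(\eta,\beta)$, let

$$\mathcal A=\{x\in\mathcal T:\ t(x)\ge T_0,\ \|w(x)\|\le\log^2t(x)\}.$$

An *epoch* started at $x\in\mathcal A$ has *height* $T=t(x)$ and lasts $M=\lfloor T^{3/4}\rfloor$ steps. Within an epoch we count time from zero and write $\delta=\delta(T)$ and $\rho=\rho(T)$.

**Lemma B.1 (One epoch).** *There are $c,C$ independent of $T_0$ such that, for $T_0$ large, the following hold with probability at least $1-Ce^{-c\log^2T}\ge1-\frac14T^{-2}$.*

*(i) Throughout the epoch, $\chi(X_k)=1$, $|t_k-t_{k-1}|\le\log^2T$ and $|t_k-T|\le T^{4/5}$. At its end, $\|w(X_M)\|\le\log^2t_M$.*

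*(ii) For all $0\le k<k'\le M$,*

$$\Big|t_{k'}-t_k-v\delta^6\sum_{i=k}^{k'-1}\big(\bar\ell(t_i)+\delta\big)\Big|\le C\big(\delta^8(k'-k)+\sqrt\rho\big).\tag{5}$$

*Proof.* Put $\lambda=\log T$, and replace each $N_k$ by $N_k\mathbf 1\{\|N_k\|\le\lambda\}$. This changes the epoch with probability at most $CMe^{-\lambda^2/4}$.

Consider a step from $x\in\mathcal T$ with $|t-T|\le T^{4/5}$ and $\|w\|\le2\lambda^2$. Here $\chi=1$ near $x$. Let $\theta$ be $\delta(t)$ plus the batch mean of $\ell(t,Z_i)$. By Lemma 4.2(b), the batch gradient is

$$w+\delta(t)^2(\cos t+\theta\cos2t)\gamma'(t)+O(\lambda^2/\rho).$$

The step has length $O(\lambda^2)$, so it stays in $\mathcal T$. Taylor's formula and Lemma 4.2(b) give the new coordinate

$$t'=t-\eta\delta(t)^2(\cos t+\theta\cos2t)+\sigma\langle\gamma'(t),N\rangle+O(\lambda^4/\rho).\tag{6}$$

In particular $|t'-t|\le C\lambda$. The new point $x'$ satisfies

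$$\|w(x')\|\le\|x'-\gamma(t)\|+|t'-t|\le(1-\eta)\|w\|+C\lambda.$$

By induction, $|t_k-T|\le C\lambda k$ and $\|w(X_k)\|\le(1-\eta)^k\lambda^2+C\lambda$. This proves (i).

Let $\omega_t$ be the corrector of Lemma 4.3 for $\epsilon=\eta\delta(t)^2$ and the law of $\theta$ at $t$. Its parameters are bounded and $O(1/\rho)$-Lipschitz in $t$, and $m_1=\bar\ell(t)+\delta(t)$. Put $\Psi(t)=t+\omega_t(t)$. Equation (6) and Lemma 4.3 yield

$$\mathbb E[\Psi(t_{k+1})-\Psi(t_k)\mid X_0,\dots,X_k]=v\delta^6(\bar\ell(t_k)+\delta)+O(\delta^8).$$

Indeed, the remainder in Lemma 4.3 is $O(\delta^8)$, and the other errors are smaller:

- the remainder in (6), together with replacing $\omega_{t'}$ by $\omega_t$, costs $O(\lambda^4/\rho)$;
- removing the truncation costs $O(e^{-\lambda^2/8})$;
- replacing $\delta(t_k)$ by $\delta$ costs $O(\delta^6T^{-1/5})$.

The martingale part of $\Psi(t_k)$ has increments $O(\lambda)$. By Azuma's inequality and a union bound, its increment over every interval $[k,k']$ has absolute value at most $\lambda^2\sqrt{k'-k}$, except with probability $2M^2e^{-c\lambda^2}$. Finally, $\Psi(t)-t$ is bounded, and

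$$\lambda^2\sqrt{k'-k}\le\delta^8(k'-k)+\lambda^4\delta^{-8}\le\delta^8(k'-k)+\sqrt\rho.$$

This proves (ii). ∎

Call an epoch *successful* if (i) and (ii) hold. Take $k=0$ and $k'=M$ in (5), and note that $\sqrt\rho\le M\delta^8$. For $T_0$ large, a successful epoch satisfies

$$\sum_{k<M}\big(\bar\ell(t_k)+\tfrac12\delta\big)\le\frac{t_M-T}{v\delta^6}.\tag{7}$$

In particular,

$$\bar\ell\ge0\text{ on }[1,2T]\quad\Longrightarrow\quad t_M-T\ge\tfrac12vM\delta^7\ge1.\tag{8}$$

**Lemma B.2 (Return to the valley).** *From any $x$, we have $\mathbb EV(X_1)\le V(x)+C$, and the expected time to reach $\mathcal A$ is at most $C(1+V(x))$.*

*Proof.* Write $X_1=x^++\sigma N$, where $x^+=x-\eta(\nabla V(x)+\zeta)$ and $\zeta$ is the batch gradient of $r$. Since $\nabla^2V\preceq I$ and $\eta\le1$,

$$V(x^+)\le V(x)-\tfrac\eta2\|\nabla V(x)\|^2+\tfrac\eta2\|\zeta\|^2,\tag{9}$$

$$\mathbb E_NV(x^++\sigma N)-V(x^+)=\tfrac12\int_0^{\sigma^2}\mathbb E_N\Delta V(x^++\sqrt uN)\,du\le3\eta/\beta.$$

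As $\|\zeta\|\le1$, this proves the first claim. It also shows that the drift of $V$ is at most $-\eta/2$ when $\|\nabla V(x)\|^2\ge2+6/\beta$.

Suppose that the gradient is smaller than this and that $\mathrm{dist}(x)\ge R_0$, for a large constant $R_0$. Then $\|x^+-x\|\le C$, and Lemma 4.2(c) bounds the integrand by $-1/2$. Also $\zeta\to0$ uniformly as $\|x\|\to\infty$, so $\|\zeta\|^2\le1/(2\beta)$ for $R_0$ large. The drift is then at most $-\eta/(4\beta)$.

By Lemma 4.2(b), the set $\{\mathrm{dist}<R_0\}\setminus\mathcal A$ is bounded. From this set, one step reaches $\mathcal A$ with probability at least $c$. Hence, for a large $C_1$, the function $V+C_1\mathbf 1_{\mathcal A^c}$ has drift at most $-c$ outside $\mathcal A$. Optional stopping gives the second claim. ∎

We now divide the trajectory as follows. Wait until it is in $\mathcal A$, run an epoch, and repeat. Call a step *bad* if it does not belong to a successful epoch.

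**Lemma B.3 (Few bad steps).** *Suppose that $\bar\ell\ge0$ on $[1,4U]$, where $U\ge T_0$. Then successful epochs end in $\mathcal A$, and the expected number of bad steps before time $K$ is at most $C+CKe^{-c\log^2U}$. If $\bar\ell\ge0$ everywhere, the expected total number of bad steps is at most $C$.*

*Proof.* A successful epoch of height $T\le2U$ ends at height at least $T+1$, by (8). One of height $T>2U$ ends above $U$, by (i). In both cases it ends in $\mathcal A$.

Let $T_1,T_2,\dots$ be the heights of the epochs, and put $\phi(T)=(1/T-1/U)_+$.

- If $T_i\le U-1$, then $\mathbb E[\phi(T_{i+1})\mid T_i]\le\phi(T_i+1)+\frac14T_i^{-2}\le\phi(T_i)-\frac14T_i^{-2}$.
- If $T_i>U-1$, success gives $\phi(T_{i+1})=0$, so $\mathbb E[\phi(T_{i+1})\mid T_i]\le Ce^{-c\log^2U}$.

Summing these inequalities gives

$$\mathbb E\sum_{i\le K}T_i^{-2}\mathbf 1\{T_i\le U-1\}\le4+CKe^{-c\log^2U}.\tag{10}$$

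Charge a failed epoch with its own steps and with the wait that follows it. Since $V\ge0$ and $\nabla^2V\preceq I$, the function $\sqrt V$ is $1$-Lipschitz. Then (9) gives

$$\sqrt{V(X_{k+1})}\le\sqrt{V(X_k)}+1+\sigma\|N_{k+1}\|.$$

At the end of an epoch of height $T$, the $L^2$ norm of $V$ is therefore at most $CT^2$. By Lemmas B.1 and B.2 and Cauchy–Schwarz, the expected charge of that epoch is at most $Ce^{-c\log^2T}$.

At most $K$ epochs start before time $K$. We use (10) for those of height at most $U-1$, and bound the expected charge of each other one by $Ce^{-c\log^2U}$. The initial wait has expectation at most $C$. This proves the bound. For the last claim, let $U\to\infty$ and then $K\to\infty$. ∎

## C. Lower bound proofs

### C.1. Proof of Theorem 5.1

Here $\bar\ell\ge0$ everywhere. By Lemma B.3, almost surely all late steps belong to successful epochs. For such an epoch, (8) and convexity give

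$$t_M^{227/220}-T^{227/220}\ge cM.$$

Summing over epochs and using (i), we obtain $t_k\ge ck^{220/227}$ for large $k$. Since $\chi(X_k)=1$, Lemma 4.1(a) gives $\|X_k\|\ge ct_k^{5/11}\ge ck^{100/227}$. Finally, $100/227>2/5$. ∎

### C.2. Proof of Theorem 5.2

We have $|h_n|\le2$ and $|F-F_n|\le3$, so we may assume that $K$ is large. Call the plateau $I_j$ *slow* if $\bar Z^j\le0$. Plateaus are slow independently, with a probability $p\ge K^{-1/1000}$. We restrict to datasets with the following two properties.

1. The function $\bar\ell$ is non-negative on $[1,4K^\kappa]$. This fails with probability at most $5K^\kappa K^{-2\kappa}$.
2. For every $l\ge K^{1/4}$, any $l$ consecutive plateaus with indices at most $l^2$ include at least $pl/2$ slow ones. By Chernoff's bound, this fails with probability at most $\sum_{l\ge K^{1/4}}l^2e^{-pl/8}\le C/K$.

The excluded datasets contribute $O(K^{-\kappa})$ to both averages.

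*Slow plateaus limit progress.* Consider a successful epoch of height $T\ge\sqrt K/2$. We claim that

$$t_M-T\le CM\delta^7/p.\tag{11}$$

Let $I_j\subset(T,t_M)$ be slow. Increments are at most $\log^2T$, so there is a time interval $[k,k']$ spent in $I_j$ with $t_{k'}-t_k\ge c\rho$. On this interval $\bar\ell\le0$, and (5) gives

$$c\rho\le C\delta^7(k'-k)+C\sqrt\rho.$$

Thus $k'-k\ge c\rho\delta^{-7}$. These time intervals are disjoint, so $(T,t_M)$ contains at most $CM\delta^7/\rho$ slow plateaus.

If $t_M-T\le M\delta^7$, then (11) holds. Otherwise the number $l$ of plateaus in $(T,t_M)$ satisfies

$$l\ge c(t_M-T)/\rho\ge T^{3/5}\ge K^{1/4},$$

and their indices are at most $2T\le l^2$. Property 2 gives $pl/2\le CM\delta^7/\rho$, which proves (11).

*Summing over epochs.* Let $\Theta(t)=\int_0^t\frac{ds}{v\delta(s)^6}$, which is a constant multiple of $t^{226/220}$. Put $\hat\Theta(t)=\Theta(\min\{t,\sqrt K\})$. Every successful epoch satisfies

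$$\sum_{k<M}\big(\bar\ell(t_k)+\delta(t_k)^2\big)\le\Theta(t_M)-\Theta(T)\le\hat\Theta(t_M)-\hat\Theta(T)+CMK^{-1/1000}.\tag{12}$$

The first inequality follows from (7) and the convexity of $\Theta$. The second is immediate if $T<\sqrt K/2$ or $t_M\le T$. In the remaining case, (11) gives $\Theta(t_M)-\Theta(T)\le CM\delta/p$, and $\delta/p\le CK^{-1/440+1/1000}$.

Let $\mathcal G$ be the set of steps in successful epochs completed by time $K$. The terms $\hat\Theta$ in (12) telescope along each run of consecutive successful epochs. The number of runs is at most one more than the number of bad steps. By Lemma B.3 with $U=K^\kappa$, the latter has expectation at most $C$. Therefore

$$\mathbb E\sum_{k\in\mathcal G}\big(\bar\ell(t_k)+\delta(t_k)^2\big)\le C\Theta(\sqrt K)+CK^{999/1000}\le CK^{999/1000}.\tag{13}$$

*The remaining steps.* Every other step before time $K$ is bad or belongs to the one unfinished epoch. That epoch has length at most $C\max_{k\le K}V(X_k)^{33/40}$, because $V\ge ct^{10/11}$ on $\mathcal A$.

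By Lemma B.2, $V(X_k)+C(K-k)$ is a non-negative supermartingale for $k\le K$. Hence $\mathbb P(\max_{k\le K}V(X_k)\ge u)\le CK/u$ for every $u>0$. Integrating gives

$$\mathbb E[K-|\mathcal G|]\le CK^{33/40}.\tag{14}$$

For $k\in\mathcal G$ we have $\chi(X_k)=1$, and so

$$h_n(X_k)\le\bar\ell(t_k)+\delta(t_k)^2,\qquad F(X_k)-F_n(X_k)\ge\mu-\bar\ell(t_k)-\delta(t_k)^2.$$

Together with (13) and (14), these prove both claims. ∎

### C.3. Proofs of the corollaries

*Proof of Corollary 5.3.* For fair bits, $\mu=\frac12$, $\mathbb P(\bar Z^1\le0)=2^{-n}$ and $\mathbb P(\bar Z^1<0)=0$. Theorem 5.2 applies and gives the bound on the gap.

Let $X_k'$ be trained on $\mathcal D'$, with $h_n$ still computed from $\mathcal D$. Put

$$a=\frac1K\sum_{k<K}\mathbb Eh_n(X_k),\qquad a'=\frac1K\sum_{k<K}\mathbb Eh_n(X_k').$$

Here $0\le h\le\frac32$, and $a'-a$ is the averaged signed gap. Thus $a\le CK^{-\kappa}$ and $a'\ge\frac12-CK^{-\kappa}$.

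Map an output $x$ to a coin with bias $h_n(x)/2$. By data processing and joint convexity, the averaged KL divergence is at least

$$\mathrm D_{KL}\big(\mathrm{Ber}(a'/2)\,\|\,\mathrm{Ber}(a/2)\big)\ge\frac{a'}2\log\frac2a-\log2\ge c\log K-C.$$

Suppose that every $X_k$ were $(\varepsilon,\frac14)$-differentially private. Evaluate $h(\cdot,Z_1)$ on the outputs obtained before and after replacing $Z_1$ by an independent sample. By symmetry of the samples, this gives $a'\le e^\varepsilon a+\frac32\cdot\frac14$. Letting $K\to\infty$ yields $\frac12\le\frac38$, a contradiction. ∎

*Proof of Corollary 5.4.* We may assume that $K$ is large. If $\log K>1125n$, use Corollary 5.3. Otherwise set $\tau=\sqrt{\log K/(4500n)}\le\frac12$, and take $Z^j=(\tau+\xi_j)/2$ with independent uniform signs $\xi_j$.

Let $\bar\xi$ be the mean of $n$ such signs. For $\tau\le\frac12$ and $n\tau^2\ge6$, the reverse Chernoff bound of Klein & Young (2015) and Hoeffding's inequality give

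$$e^{-9n\tau^2/2}\le\mathbb P(\bar\xi\le-\tau)\le e^{-n\tau^2/2}.$$

The two sides equal $K^{-1/1000}$ and $K^{-1/9000}$. Theorem 5.2 therefore applies, with $\mu=\tau/2\ge\frac1{135}\sqrt{\log K/n}$. ∎

## D. Proof of Proposition 6.1

Let $\mathsf h$ denote differential entropy. The last noise vector gives $\mathsf h(X_k\mid\mathcal D)\ge\frac d2\log(2\pi e\sigma^2)$. Gaussians maximize entropy at a given second moment, and $\mathbb E\|X_k\|^2\le2E_k/m$. Hence

$$I(X_k;\mathcal D)\le\frac d2\log\frac{\mathbb E\|X_k\|^2}{d\sigma^2}\le\frac d2\log\frac{\beta E_k}{m\eta d}.$$

Theorem 1 of Xu & Raginsky (2017) states that $\mathrm{gen}_k\le\sqrt{2c_{sg}I(X_k;\mathcal D)/n}$. This proves the first claim.

Smoothness and $\eta\le1/L$ give

$$E_{k+1}\le E_k-\tfrac\eta2\mathbb E\|\nabla F_n(X_k)\|^2+\eta A.$$

Dropping the gradient term gives $E_k\le E_0+k\eta A$. Under (PL) we obtain instead

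$$E_{k+1}\le(1-\eta\alpha/2)E_k+\eta(b/2+A),$$

and the last claim follows by induction. ∎
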